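# An Elementary Proof of Monotone Convergence for the Recursive Cramer–Rao Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*—We give a short proof of the theorem of Hero and Fessler that their matrix splitting recursion produces covariance lower bounds which increase to the Cramer–Rao (CR) bound at an exponential rate. Monotonicity holds because each increment is a product of nonnegative definite matrices that reads the same in both directions. The rate follows from the Cauchy–Schwarz inequality. The proof uses no matrix square root, no diagonalization, and no convergence theorem for matrix powers or series. It also gives the exact size of the error, in a suitable norm, at every iteration.

*Index Terms*—Cramer–Rao bound, Fisher information, matrix splitting, monotone convergence.

## I. INTRODUCTION

The Cramer–Rao (CR) bound limits the covariance of an unbiased estimator from below by the inverse of the Fisher information matrix $F_Y$. When there are many parameters, as in tomography, this inverse is too costly to compute directly. Hero and Fessler [1] proposed a recursion which inverts only a convenient "splitting matrix" $F\ge F_Y$. Their main theorem states that the iterates are themselves covariance lower bounds, that they increase to $F_Y^{-1}$, and that the root convergence factor is the spectral radius of $I-F^{-1}F_Y$.

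The proof in [1] symmetrizes the iteration by means of the square root $F^{1/2}$, and obtains the rate from the general theory of linear recursions. Hero, Usman, Sauve, and Fessler [2] compared monotone recursions with faster nonmonotone ones. Tune [3] derived the recursion as a majorization–minimization method, again taking the rate from the general theory. The iterates also occur as polynomial preconditioners, whose definiteness was studied by Adams [4]. The shortest route to the theorem otherwise known to us is the textbook one of diagonalizing $F$ and $F_Y$ simultaneously [5, Sec. 7.6], which rests on the spectral theorem.

In this correspondence we prove the whole theorem, including the exact rate, without decomposing any matrix. The devices we use are classical in the theory of positive operators [6]: splitting a power at its middle, maximizing a Rayleigh quotient, and bounding an operator by its quadratic form through the Cauchy–Schwarz inequality. Our contribution is to observe that, applied directly to $F$ and $F-F_Y$, they settle the theorem in a few lines each.

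Section II contains the proof and compares it with the earlier arguments. We close by checking the hypothesis $F\ge F_Y$ for emission computed tomography (ECT).

## II. THE CR BOUND AND ITS RECURSION

### A. Background and Notation

All matrices are real. Vectors may be complex, and $x^*$ is the conjugate transpose of $x$. For symmetric matrices, $M\ge M'$ means that $M-M'$ is nonnegative definite. If $M\ge0$, then $CMC^T\ge0$ for every $C$, and the Cauchy–Schwarz inequality reads

$$
|y^*Mx|^2\le (y^*My)(x^*Mx). \tag{1}
$$

In particular, $x^*Mx=0$ implies $Mx=0$.

The spectral radius $\rho(A)$ is the largest modulus of an eigenvalue of $A$. The root convergence factor of a sequence $B^{(k)}\to B$ is $\limsup_k\|B-B^{(k)}\|^{1/k}$. It is the same in every norm, since any two norms agree up to constant factors.

### B. The CR Lower Bound

As in [1], let $Y$ have a density $f(y;\theta)$ from a regular family indexed by $\theta$ in an open subset of $\mathbb R^n$. Let $s=\nabla_\theta\log f(Y;\theta)$ be the column score vector, and assume that $F_Y=E_\theta[ss^T]$ is positive definite. For an unbiased estimator $\hat\theta$, the classical CR inequality [7] is

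$$
\operatorname{cov}_\theta(\hat\theta)\ge F_Y^{-1}. \tag{2}
$$

The regularity assumptions serve only to give $E_\theta[(\hat\theta-\theta)s^T]=I$, which makes the difference of the two sides the second moment matrix of $\hat\theta-\theta-F_Y^{-1}s$. Inequality (2) is also the starting point of [1], and we need no other statistical fact.

### C. Convergence of the Recursive Algorithm

Let $F\ge F_Y$ be symmetric, so that $F$ and $F^{-1}$ are positive definite. From now on we use the norms

$$
\|x\|=(x^*Fx)^{1/2},\qquad \|M\|=\max_{\|x\|=1}\|Mx\|.
$$

The following is [1, Theorem 1], with the error formula (4) added.

**Theorem 1:** Let $F_Y$ be positive definite, let $F\ge F_Y$, and put $A=I-F^{-1}F_Y$. Define $B^{(k)}$ as follows.

**Recursive Algorithm:** Starting from $B^{(0)}=0$, set

$$
B^{(k+1)}=AB^{(k)}+F^{-1},\qquad k\ge0. \tag{3}
$$

Then:

a) The eigenvalues of $A$ lie in $[0,1)$.

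b) $B^{(k)}\to F_Y^{-1}$ with root convergence factor $\rho(A)$. More precisely,

$$
\|I-B^{(k)}F_Y\|=\rho(A)^k,\qquad k\ge1. \tag{4}
$$

c) The iterates are symmetric, and $B^{(k)}\le B^{(k+1)}\le F_Y^{-1}\le\operatorname{cov}_\theta(\hat\theta)$ for every $k\ge0$ and every unbiased estimator $\hat\theta$.

*Proof:* Put $N=F-F_Y\ge0$, so that $A=F^{-1}N$. Since $(I-A)F_Y^{-1}=F^{-1}$, induction on (3) gives

$$
B^{(k)}=(I-A^k)F_Y^{-1}. \tag{5}
$$

a) Let $r$ be the maximum of $x^*Nx$ on the sphere $\|x\|=1$, attained at $v$. Then $r=1-v^*F_Yv<1$. If $Ax=\lambda x$ with $\|x\|=1$, then $\lambda=x^*FAx=x^*Nx\in[0,r]$.

b) We have $rF-N\ge0$ and $v^*(rF-N)v=0$, so $Nv=rFv$ by (1). Thus $Av=rv$ and $r=\rho(A)$. For any $x$, the vector $y=Ax$ satisfies $Fy=Nx$, so (1) gives

$$
\|y\|^2=y^*Nx\le\sqrt{(y^*Ny)(x^*Nx)}\le r\,\|y\|\,\|x\|. \tag{6}
$$

Hence $\|A^kx\|\le r^k\|x\|$, with equality at $x=v$. By (5) this is (4), and the left side of (4) is a norm of the error $F_Y^{-1}-B^{(k)}$.

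c) By (5),

$$
B^{(k+1)}-B^{(k)}=A^kF^{-1}=F^{-1}NF^{-1}\cdots NF^{-1}. \tag{7}
$$

This product of $2k+1$ symmetric factors reads the same in both directions. It therefore equals $CMC^T$, where $C$ is the product of the first $k$ factors and $M$ is the middle one. As $M$ is $F^{-1}$ or $N$, the increment is symmetric and nonnegative definite. An increasing sequence lies below its limit, and (2) completes the chain. ∎

The version for $p$ parameters of interest, [1, Corollary 1], follows at once. Let $S$ consist of the first $p$ columns of $I$.

**Corollary 1:** Under the hypotheses of Theorem 1, define $n\times p$ matrices by $\beta^{(0)}=0$ and

$$
\beta^{(k+1)}=A\beta^{(k)}+F^{-1}S. \tag{8}
$$

Then the blocks $S^T\beta^{(k)}$ increase to the $p\times p$ CR bound $S^TF_Y^{-1}S$, with error $O(\rho(A)^k)$. In particular, each is a lower bound on the covariance of every unbiased estimator of $[\theta_1,\dots,\theta_p]^T$.

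*Proof:* Comparing (8) with (3) gives $\beta^{(k)}=B^{(k)}S$. Apply the linear, order-preserving map $M\mapsto S^TMS$ in Theorem 1. ∎

### D. Discussion

The first three comments compare the proof with the earlier arguments. The last two concern the sharpness of the statements.

1) The error identity (5) and the idea of examining increments come from [1]. That proof also needs the existence of $F^{1/2}$, a similarity between $A$ and a symmetric matrix, and the theorem that the spectral radius governs the decay of the powers of a general matrix. The first two become unnecessary once (7) is split at its middle factor and the eigenvalues are read from $x^*Nx$. The third is replaced by the computation in b), which gives an equality for every $k$ in place of an asymptotic rate.

2) Simultaneous diagonalization reduces (3) to $n$ scalar geometric series. That argument is also brief if the diagonalization theorem is granted, so the saving over it lies in what must be established first. The variational proof of that theorem finds our vector $v$, passes to an invariant orthogonal complement, and inducts on the dimension. One must then carry the recursion and the matrix order into the new basis. The present proof stops at $v$ and never changes coordinates.

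3) The descent argument in [3] shows that $\frac12x^TF_Yx-b^Tx$ is nonincreasing along $x=B^{(k)}b$, for real $b$. By (5), the value at step $k$ is $-\frac12b^TB^{(2k)}b$. Descent by itself therefore compares the even iterates, whereas (7) compares every consecutive pair.

4) The hypothesis $F\ge F_Y$ cannot be weakened. For any symmetric invertible $F$ we have $F(B^{(2)}-B^{(1)})F=F-F_Y$, so the single inequality $B^{(1)}\le B^{(2)}$ already forces it.

5) For the full matrix sequence the root convergence factor is exactly $\rho(A)$, by (4). For (8), $\rho(A)$ is the factor of the iteration, as in [1], and a particular block may converge faster. For example, if $F=I$, $F_Y=\operatorname{diag}(1,1/2)$, and $p=1$, the block is exact after one step although $\rho(A)=1/2$.

## III. APPLICATION TO EMISSION TOMOGRAPHY

In the ECT model of [1], pixel $b$ has intensity $\theta_b>0$, and an emission from it reaches detector $d$ with probability $P_{db}$. The detector counts are independent Poisson variables with means $\mu_d=\sum_bP_{db}\theta_b>0$. The Fisher matrix and the diagonal splitting matrix chosen in [1] are

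$$
[F_Y]_{bc}=\sum_d\frac{P_{db}P_{dc}}{\mu_d},\qquad
F=\operatorname{diag}_b\Big(\frac1{\theta_b}\sum_dP_{db}\Big).
$$

There, $F\ge F_Y$ is deduced from a data processing theorem for Fisher information. It also follows from the Cauchy–Schwarz inequality, by a calculation familiar from De Pierro's convexity method [8]. For real $x$,

$$
\Big(\sum_bP_{db}x_b\Big)^2\le\mu_d\sum_b\frac{P_{db}x_b^2}{\theta_b}.
$$

Dividing by $\mu_d$ and summing over $d$ gives $x^TF_Yx\le x^TFx$. If $(P_{db})$ has full column rank, then $F_Y$ is positive definite, and Theorem 1 and Corollary 1 apply.

## IV. CONCLUSION

We have proved the Hero–Fessler theorem under its original hypotheses from the symmetry of the product (7), one maximization over a sphere, and the Cauchy–Schwarz inequality. The argument also shows that, in the norm defined by the splitting matrix, each iteration multiplies the size of the residual $I-B^{(k)}F_Y$ by exactly $\rho(A)$.
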